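# Theory Completion by Experiment: a Dichotomy for Mode-Declarations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory completion, the task addressed by Progol5 and HAIL, is to learn clauses for predicates that are never the subject of an example. This paper determines when that task is tractable for a learner that asks membership and equivalence queries about observable predicates and may assert some hidden atoms in its queries. The theories considered are definite, function-free and range-restricted, with a bounded number of variables per clause, and observable predicates occur only in heads. The language bias is described by a fixed *mode graph*, in which three patterns, called *obstructions*, are identified. If there is no obstruction, a procedure called PROBE, which interleaves abduction, deduction and induction, exactly identifies the observable behaviour of every compatible theory in polynomial time. If there is an obstruction, the task is at least as hard as learning DNF with membership queries, and so is intractable assuming one-way functions and local pseudorandom generators.

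## 1 Introduction

Inductive Logic Programming (ILP) seeks a hypothesis that, together with a background theory $B$, accounts for given examples. In *theory completion* [MB00] the predicates to be defined differ from those of the examples. A biologist, for instance, observes only whether a cell grows on a chosen medium, but wishes to learn the missing reactions of its metabolism [KWJ04]. The HAIL procedure of Ray, Broda and Russo [RBR03] abduces several hidden atoms from one seed example and generalises them to several clauses. Some hypotheses are missed, because the bodies of these clauses must follow from $B$ alone. Its authors proposed interleaving the abductive, deductive and inductive phases as a remedy, and noted that complete methods pay for their generality with an expensive search. Further complete methods have since appeared, for example [KBR09], but without polynomial guarantees. The question remains of when theory completion can be both complete and efficient.

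Without queries, even very restricted recursive programs are hard to learn [Coh95]. With queries, Horn theories are learnable in polynomial time, both in propositional logic [AFP92, FP93] and with a bounded number of variables per clause [Kha99]. But these algorithms ask about *every* predicate, which is exactly what theory completion forbids.

This paper settles the question for a learner that sees only the observable predicates. The learner performs experiments in which it supplies some facts and asks whether an observable atom follows. Some hidden predicates may be supplied, as a metabolite is added to a medium, and others may not. For function-free, range-restricted definite theories with a bounded number of variables per clause, and with observable predicates only in heads, every fixed language bias given by a mode graph is shown to be either learnable in polynomial time or as hard as DNF. The boundary is a simple condition on the graph.

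When all hidden predicates can be supplied, the condition says the following. Recursion through hidden predicates is harmless if clauses are short. Long clauses are harmless if there is no recursion. The two may also be combined, unless a recursion that depends on a long clause can also read the inputs of that clause, or the predicates from which those inputs are derived. The learner recovers the observable behaviour of the target, which need not determine the hidden definitions uniquely.

Section 2 introduces mode graphs and the learning model, and Section 3 states the dichotomy. Section 4 proves its negative half. Section 5 presents PROBE and proves the positive half. Section 6 discusses related work and Section 7 concludes.

## 2 Background

An integer $v\ge1$ is fixed throughout. A *signature* consists of $n$ predicates of arity at most $v$. A *clause* is a definite clause without constants or function symbols, whose variables are among $X_1,\dots,X_v$, and whose head variables all occur in its body. A *theory* is a finite set of clauses. The propositional case is that in which all predicates are nullary.

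Ground atoms are formed with Skolem constants, and a *renaming* is an injective map of constants. A set $I$ of ground atoms *satisfies* a clause if no ground instance has its body inside $I$ and its head outside $I$. It is a *model* of a theory $G$ if it satisfies every clause of $G$. The least model of $G$ containing $I$ is written $G(I)$. It mentions only constants of $I$, and is computable in polynomial time since $v$ is fixed.

### 2.1 Mode Graphs

Mode-declarations [Mug95] restrict the atoms that may occur in hypothesised clauses. Definition 1 abstracts such a bias to a graph, in which bounded edges play the part of a finite recall.

**Definition 1 (Mode Graph).** A *mode graph* $M$ is a finite directed graph, with loops allowed, together with an integer $r\ge2$. Its $k$ vertices are called *sorts*. Each sort is *observable*, *assertable* or *latent*, and each edge is *bounded* or *unbounded*. No edge leaves an observable sort, and every sort lies on a path from an assertable sort to an observable one.

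The last condition merely discards sorts whose atoms are constant or cannot affect an observation. Each predicate is assigned a sort, which its atoms inherit, and a sort may contain any number of predicates. If $\Lambda$ is a set of sorts, then $I\cap\Lambda$ and $I\setminus\Lambda$ denote the atoms of $I$ whose sorts are, and are not, in $\Lambda$.

**Definition 2 ($M$-Theory).** A clause with head of sort $p$ is an *$M$-clause* if the sort of each body atom has an edge to $p$, and for each bounded edge $q\to p$ at most $r$ body atoms have sort $q$. The body splits, according to these edges, into a *bounded part* and an *unbounded part*. An *$M$-theory* is a finite set of $M$-clauses.

Paths may repeat sorts. A sort *reaches* another if there is a path, possibly of length zero, from the first to the second. A strongly connected component is *recursive* if it contains an edge. A path is *direct* if it has positive length and all of its inner sorts are latent. In particular, every edge is a direct path.

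### 2.2 Learning by Experiment

The *target* is an unknown $M$-theory $T$ with at most $m$ clauses. The learner is given the signature and a background theory $B\subseteq T$. An *example* is a ground clause $o\leftarrow S$, where $o$ is observable and every atom of $S$ is assertable. It is *positive* if $o\in T(S)$. Thus hidden atoms can at best be made true. They can be neither inspected nor made false.

The queries are those of [Ang88]. A *membership query* asks whether an example is positive. An *equivalence query* submits a definite theory, and returns either success or an example that this theory classifies wrongly.

**Definition 3 (Learnability).** $M$ is *learnable* if some algorithm, for every signature, $T$ and $B$, finds a definite theory that contains $B$ and agrees with $T$ on all examples, in time polynomial in $n$, $m$ and the size of the largest counterexample. The polynomial may depend on $M$ and $v$.

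## 3 Obstructions

This section states the main result. Each pattern in Definition 4 lets a theory ignore experiments that supply only part of the input to a definition.

**Definition 4 (Obstruction).** An *obstruction* in $M$ is any of the following:

- (O1) a cycle of latent sorts;
- (O2) an unbounded edge leaving a latent sort;
- (O3) an unbounded edge $q\to p$, a recursive component $Z$ that $p$ reaches, and a direct path to a sort of $Z$ from a sort $q'$ that reaches $q$.

**Theorem 1 (Dichotomy).** *Let $M$ be a mode graph.*

*(a) If $M$ has no obstruction, then $M$ is learnable by a deterministic algorithm whose number of equivalence queries is polynomial in $n$ and $m$. If also $M$ has no latent sort, then all hypotheses are $M$-theories.*

*(b) If $M$ has an obstruction and is learnable, even for propositional targets only, then DNF formulae are PAC-learnable in polynomial time with membership queries.*

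In (b), PAC-learning permits any efficiently evaluable hypotheses. Two published results make its conclusion implausible. If one-way functions exist, DNF is learnable with membership queries only if it is learnable without them [AK95]. If random local functions yield pseudorandom generators of every polynomial stretch, DNF is not learnable without them [DV21]. Under these assumptions, **$M$ is learnable if and only if it has no obstruction**.

Some instances follow. Here $\to$ is a bounded edge, $\Rightarrow$ is an unbounded edge, $g$ is observable, and $x,y,c$ are assertable.

| Mode graph | Status |
|---|---|
| any graph with only bounded edges and no latent cycle | learnable |
| any acyclic graph with no unbounded edge leaving a latent sort | learnable |
| $c\Rightarrow c$ and $c\to g$ | hard |
| $x\Rightarrow y\to c\to g$ and $c\to c$ | learnable |
| the previous graph with $x\to c$ added | hard |

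The third line describes arbitrary Horn theories over $c$, which are learnable when $c$ can be observed [AFP92]. The last two lines show that one bounded edge can decide the matter.

## 4 Hardness of Obstructed Graphs

This section proves Theorem 1(b). The idea is to hide a DNF formula behind a test that every one of its variables has been given a value.

**Proposition 1 (Hardness).** *If $M$ has an obstruction, then learning DNF with membership queries reduces in polynomial time to learning propositional $M$-theories.*

*Proof.* Let $\varphi$ be a DNF formula over $x_1,\dots,x_d$, with $d\geq 1$. Let $\varphi^+$ consist of the terms of $\varphi$ and the terms $x_i\wedge\neg x_i$. Call a set of literals *full* if it meets every pair $\{x_i,\neg x_i\}$. A full set either contains a contradictory pair or is an assignment. So at most one evaluation of $\varphi$ decides whether a full set contains a term of $\varphi^+$.

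A theory $T_\varphi$ is constructed with one observable atom $g$, and with an assertable *input* $[\ell]$ for each literal $\ell$. Inputs head no clause. Write $\mathrm{lit}(S)=\{\ell\mid[\ell]\in S\}$, and let $S_\sigma$ be the set of inputs for the literals true under an assignment $\sigma$. The theory will have two properties:

1. $g\in T_\varphi(S_\sigma)$ iff $\sigma$ satisfies $\varphi$.
2. Any example $g\leftarrow S$ can be classified in polynomial time with at most one evaluation of $\varphi$.

To *copy* an atom along a path is to create a fresh atom at each later sort, each derived from its predecessor by a clause with one body atom. Every latent sort ends a direct path from an assertable sort. In each case below, a direct path is chosen from an assertable sort $q'$ to a sort $c$. The inputs have sort $q'$, and $\tilde\ell$ denotes the copy of $[\ell]$ at the penultimate sort of this path. This is the input itself if the path has one edge. Only latent atoms are created, so $\tilde\ell$ holds exactly when $\ell\in\mathrm{lit}(S)$.

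Suppose that a closed path from $c$ to $c$ is also chosen. A *step* from an atom $s$ of sort $c$, *guarded* by a set $X$ of literals, is built as follows. Copy $s$ to the penultimate sort of the closed path, giving $w$. Then create an atom $s'$ of sort $c$, with a clause $s'\leftarrow w,\tilde\ell$ for each $\ell\in X$. These are $M$-clauses because $r\ge2$.

*Case O1.* Take $c$ on the latent cycle, and use this cycle as the closed path. For each term of $\varphi^+$ build a chain of steps that starts from a fact of sort $c$. The steps are guarded first by each pair $\{x_i,\neg x_i\}$, and then by each single literal of the term. Identify the last atoms of all these chains, calling the result $y$.

*Case O2.* Let $c\to p$ be unbounded, with $c$ latent. For each pair or single literal $X$, create an atom $d_X$ of sort $c$, with clauses $d_X\leftarrow\tilde\ell$ for $\ell\in X$. Create an atom $y$ of sort $p$, with one clause for each term of $\varphi^+$. Its body contains $d_X$ for all pairs $X$ and for all literals $X$ of the term.

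In both cases, copy $y$ to an observable sort, giving $g$. If $S$ contains $y$ or one of these copies, the example is positive. Otherwise it is positive iff $\mathrm{lit}(S)$ is full and contains a term of $\varphi^+$, since only latent atoms lie between the inputs and $y$. Both properties follow.

*Case O3.* Let the direct path of (O3) end at $c\in Z$. If $q'$ is latent, extend the path backwards to an assertable sort, which also reaches $q$. So $q'$ may be assumed assertable. Copy each input $[\ell]$ along a path to $q$, giving $\ell^q$. Create an atom $y$ of sort $p$, with a clause $y\leftarrow\{\ell^q\mid\ell\in\tau\}$ for each term $\tau$ of $\varphi^+$. Copy $y$ to $c$, take $d$ steps guarded by the $d$ pairs, and copy the result to an observable sort, giving $g$. Call the resulting sequence of atoms from $y$ to $g$ the *spine*.

Suppose that $S$ contains a spine atom. Then the example is positive iff $\mathrm{lit}(S)$ meets the guards of all steps after the last such atom. This does not depend on $\varphi$.

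Suppose that $S$ contains no spine atom. If $\mathrm{lit}(S)$ is not full, the example is negative. If it is full, then so is the larger set $\{\ell\mid\ell^q\in T_\varphi(S)\}$, which can be computed without $\varphi$. The example is then positive iff this set contains a term of $\varphi^+$. Again both properties follow.

In every case $T_\varphi$ has polynomial size, and its signature can be fixed from $d$ and a bound on the number of terms. An exact learner for $M$ yields a PAC-learner with membership queries [Ang88]. Run it with $B=\emptyset$, translate random assignments by property 1, answer its queries by property 2, and predict $\varphi(\sigma)$ by applying its hypothesis to $g\leftarrow S_\sigma$. ∎

## 5 Learning Unobstructed Graphs

This section proves Theorem 1(a). The first step is to remove the latent sorts.

**Proposition 2 (Unfolding).** *It suffices to prove Theorem 1(a) for graphs without latent sorts.*

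*Proof.* Let $M$ have no obstruction. Define $M^\circ$ on its non-latent sorts, with an edge $q\to p$ whenever $M$ has a direct path from $q$ to $p$. Make this edge unbounded iff some such path begins with an unbounded edge.

Starting from each clause of $T$ with a non-latent head, resolve away the latent body atoms in all possible ways. Call the result $T^\circ$. As latent atoms are never asserted, $T^\circ$ agrees with $T$ on all examples.

Since (O2) is absent, each clause has at most $rk$ latent body atoms. Since (O1) is absent, the unfolding has depth at most $k$. So each clause of $T^\circ$ is assembled from at most $c$ clauses of $T$, for a constant $c$. Hence $T^\circ$ has at most $(m+1)^c$ clauses. They are range-restricted, have at most $cv$ variables, and are $M^\circ$-clauses with $cr$ in place of $r$.

Suppose that $M^\circ$ had an obstruction (O3). Its unbounded edge comes from a path beginning with an unbounded edge of $M$. Its recursive component lies in one of $M$, and the edge into that component comes from a direct path. So $M$ would contain (O3) too.

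Finally, learn $T^\circ$ with the background $B^\circ\subseteq T^\circ$ obtained by unfolding $B$ alone. The result contains $B^\circ$ and mentions no latent predicate, so adding $B$ to it changes no classification. ∎

From now on, $M$ has no latent sort and no obstruction. Since observable atoms occur in no body, one membership query decides whether $o\in T(I)$, for any observable $o\notin I$.

### 5.1 Semantics

The learner cannot inspect hidden atoms. It can nevertheless obtain entire models of the target, as Proposition 3 shows.

**Proposition 3 (Saturation).** *Let $V$ be the set of all ground atoms over finitely many constants. Let $o\in V$ be observable, and let $I\subseteq V$ with $o\notin T(I)$. With at most $|V|$ membership queries, one can find a model $\mathrm{Sat}(I)\subseteq V$ of $T$ that contains $I$ but not $o$.*

*Proof.* Go through $V\setminus\{o\}$, adding each atom to $I$ unless this would make $o$ derivable. Call the result $N$. By monotonicity, $o\in T(N\cup\{a\})$ for every $a\in V\setminus N$. If such an $a$ belonged to $T(N)$, then $o\in T(N)$, which is false. So $T(N)=N$. ∎

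A sort is *long* if an unbounded edge enters it, and *short* otherwise. For a long sort $p$, define:

- $\Lambda_p$, the set of sorts that reach the tail of an unbounded edge into $p$;
- $D_p$, the set of sorts that $p$ reaches.

A clause with head in $\Lambda_p$ has its whole body in $\Lambda_p$. The absence of (O3) says that

$$\text{no edge leads from }\Lambda_p\text{ to a sort of a recursive component inside }D_p. \tag{1}$$

In particular, $p$ lies on no cycle. Hence $\Lambda_p\cap D_p=\emptyset$, and reachability partially orders the long sorts, with $p$ *below* the sorts that it reaches.

The learner keeps a growing list $\mathcal M$ of models of $T$. For each long sort $p$ it also keeps a *store* $\mathcal N_p$ and a *pool* $\mathcal P_p$. Their members are sets of ground atoms with sorts in $\Lambda_p$. Each member mentions at most $kv$ constants, and members are identified up to renaming.

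**Definition 5 (Hypothesis).** Let $W\in\mathcal P_p$, and let $\theta$ map some of the variables to constants of $W$. Write $W_\theta$ for the set of atoms $\alpha$ over those variables such that $\alpha\theta\in W$ and the sort of $\alpha$ has an unbounded edge to $p$. The *candidates* are:

- the clauses of $B$;
- all $M$-clauses with heads of short sort;
- all $M$-clauses with head of a long sort $p$ whose unbounded part is $W_\theta$, for some $W\in\mathcal P_p$ and some $\theta$.

The *envelope* $E$ is the set of all $M$-clauses satisfied by every member of $\mathcal M$. The *hypothesis* $H$ is the set of candidates that belong to $E$.

Thus $B\subseteq H\subseteq E$ and $T\subseteq E$. The envelope can only shrink, and is used only in the analysis. A set of atoms is *settled at* a sort if it satisfies every clause of $E$ with head of that sort.

**Proposition 4 (Settled Sorts).** *A model $I$ of $H$ is settled at every short sort, and at every long sort $p$ with $I\cap\Lambda_p\in\mathcal P_p$.*

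*Proof.* The first claim holds because all $M$-clauses with short heads are candidates. For the second, let $W=I\cap\Lambda_p$. Take a clause $h\leftarrow C_1\cup C_2$ of $E$ with head of sort $p$ and unbounded part $C_2$. Let $\sigma$ map its body into $I$, and let $\theta$ be the restriction of $\sigma$ to the variables of $C_2$. Then $C_2\subseteq W_\theta$. So the candidate $h\leftarrow C_1\cup W_\theta$ lies in $E$, and hence in $H$. As $\sigma$ maps its body into $I$, it follows that $h\sigma\in I$. ∎

Examples are generalised by intersecting them with the sets in Definition 6. There, and below, $V$ is the set of all ground atoms over the constants of the current counterexample.

**Definition 6 (Filter).** A *filter* for $p$ is either the set of all atoms of $V\cap\Lambda_p$ that do not mention some given constant, or a renaming of a member of $\mathcal N_p$ that lies inside $V$.

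### 5.2 Proof Procedure

PROBE is shown in Figure 1. Each pass through its outer loop is a *round*, which ends either in a *refutation* or in a *vote*. The thresholds $K_p$ are fixed in Section 5.3.

```
Begin PROBE
             let 𝓜 and all stores and pools be empty
Round        while an equivalence query on H returns an example o ← S
               if o ∈ H(S) then add Sat(S) to 𝓜; end the round   [refutation]
Deduction      let I = H(S) and Σ = ∅
               loop
                 let Φ be the set of minimal long sorts outside Σ
                 let D be the union of the D_p for p ∈ Φ
                 repeat until a whole pass leaves I unchanged
Abduction          for each atom a ∈ V ∩ D
                     if o ∉ H(I ∪ {a}) then let I = H(I ∪ {a})
Induction          for each p ∈ Φ and each filter N for p with I ∩ Λ_p ⊄ N
                     let J = (I \ Λ_p) ∪ (I ∩ N)
                     if o ∈ T(J) then let I = J
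                     else if Sat(J) is not a model of H
                       then add it to 𝓜; end the round           [refutation]
Advance          if I ∩ Λ_p ∈ 𝒫_p for some p ∈ Φ then add one such p to Σ
Vote             else
                   for each p ∈ Φ such that W = I ∩ Λ_p has at most kv constants
                     add W to 𝒩_p and give W one vote at p
                     if W now has K_p votes at p then add W to 𝒫_p
                   end the round                                 [vote]
             return H
End PROBE
```

**Fig. 1.** The PROBE procedure. Here ⊄ means "is not a subset of".

The abductive phase differs from that of HAIL. It assumes as many hidden atoms as possible *without* explaining the seed, so that every atom of $V\cap D$ still missing is an explanation by itself. The inductive phase then discards input atoms that are not needed. The learner cannot tell which sort in $\Phi$ was responsible for its error, so it votes at all of them, and admits a body to a pool only after enough votes.

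**Example 1 (Academic).** Let the graph be $x\Rightarrow y\to g$. The features $f_1,\dots,f_5$ have sort $x$, the atoms *tired* and *poor* have sort $y$, and *sad* has sort $g$. The target is

$$\mathit{sad}\leftarrow \mathit{tired},\mathit{poor}\qquad \mathit{tired}\leftarrow f_1,f_2\qquad \mathit{poor}\leftarrow f_3 .$$

With one long sort the threshold is 1. Suppose that the false candidates with short heads have been refuted. Given $\mathit{sad}\leftarrow f_1,f_2,f_3,f_4$, abduction adds one of the two hidden atoms, and $\{f_1,f_2,f_3,f_4\}$ is stored and pooled. Given $\mathit{sad}\leftarrow \mathit{tired},f_3,f_5$ next, the stored set removes $f_5$, and $\{f_3\}$ is pooled. This creates the candidates $\mathit{poor}\leftarrow f_3$ and $\mathit{tired}\leftarrow f_3$. The second is refuted by saturating the negative counterexample $\mathit{sad}\leftarrow f_3$.

**Proposition 5 (Invariants).** *Throughout the inner loop:*

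1. *$I$ is a model of $H$ that is settled at every sort of $\Sigma$, and $o\in T(I)\setminus I$;*
2. *every filter for $p$ satisfies every clause of $E$ with head in $\Lambda_p$.*

*Moreover, $\Phi$ is never empty, and each round takes time polynomial in the sizes of the counterexample and the learner's state.*

*Proof.* Claim 1 holds at the start of the loop. Since only minimal sorts are added to $\Sigma$, every long sort below a member of $\Sigma$ is in $\Sigma$. So $\Sigma\cap D=\emptyset$. For $p\in\Phi$, every long sort in $\Lambda_p$ is strictly below $p$, and so is in $\Sigma$. Hence $I$ is settled throughout $\Lambda_p$, by claim 1 and Proposition 4.

Abduction adds only atoms with sorts in $D$, because $I$ is a model of $H$ and no edge leaves $D$. No clause with head in $\Sigma$ mentions such atoms. So claim 1 is preserved.

Induction replaces $I$ by $J$. If a clause has its head outside $\Lambda_p$ and is satisfied by $I$, then it is satisfied by $J$, since $J\subseteq I$ and the head is retained. A clause of $E$ with head in $\Lambda_p$ is satisfied by both $I\cap\Lambda_p$ and $N$, and hence by $J\cap\Lambda_p=I\cap N$. The query checks that $o\in T(J)$. So claim 1 is preserved here too. It is preserved by the advance step because of Proposition 4.

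Filters of the first kind satisfy claim 2 by range-restriction. A stored set $I\cap\Lambda_p$ satisfies it when it is stored, because $I$ is then settled throughout $\Lambda_p$. It continues to do so, under any renaming, because $E$ only shrinks.

As $I$ is not a model of $T\subseteq E$, it is unsettled at some sort. That sort is long and outside $\Sigma$, so $\Phi\ne\emptyset$.

For $p,p'\in\Phi$ the sets $D_p$ and $\Lambda_{p'}$ are disjoint, since otherwise $p$ would be strictly below $p'$ or on a cycle. So while $\Sigma$ is fixed, $I\cap D$ only grows and $I\setminus D$ only shrinks, and $I$ changes at most $|V|$ times. The set $\Sigma$ grows at most $k$ times. Stored sets have at most $kv$ constants, so there are polynomially many filters. ∎

### 5.3 Convergence

Proposition 6 is the central step. It shows that in every voting round, some vote is controlled by a bounded number of clauses, however long the derivation of the seed may be. This is where (1) is used.

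**Proposition 6 (Labels).** *Let $I$ be the final set of a voting round. There are a sort $p\in\Phi$ and a set $\lambda\subseteq I\cap\Lambda_p$ such that:*

1. *$\lambda$ consists of the atoms with sorts in $\Lambda_p$ in the bodies of one ground instance of a clause of $T$ and of fewer than $k$ ground instances of clauses of $H$ with heads in $D_p\setminus\{p\}$;*
2. *$I\cap\Lambda_p\subseteq N$ for every filter $N$ for $p$ that contains $\lambda$.*

*Proof.* Since $I$ is not a model of $T$, some clause of $T$ has a ground instance $a_0\leftarrow C$ with $C\subseteq I$ and $a_0\notin I$. The sort of $a_0$ is long and outside $\Sigma$. So it lies in $D_p$ for some $p\in\Phi$.

Atoms $a_1,a_2,\dots$ in $(V\setminus I)\cap D_p$ are now defined until $o$ is reached. Suppose that $a_j\ne o$. The last abductive pass did not add $a_j$, so $o\in H(I\cup\{a_j\})$. Compute this model by forward chaining, one atom at a time. As $I$ is a model of $H$, each new atom is derived by an instance whose body contains $a_j$ or an earlier new atom. So its sort is reachable from that of $a_j$, and lies in $D_p$. In particular $a_j$ is not observable, and $o$ lies outside its component.

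Let $a_{j+1}$ be the first new atom outside the component of $a_j$. Let $\gamma_j$ be the set of atoms with sorts in $\Lambda_p$ in the body of the instance that derives it. Then $\gamma_j\subseteq I$, because $\Lambda_p\cap D_p=\emptyset$. If any new atoms precede $a_{j+1}$, they lie in the component of $a_j$, which is then recursive. By (1), the instances deriving them use no atom with sort in $\Lambda_p$. Therefore

$$a_{j+1}\in H\big((I\setminus\Lambda_p)\cup\gamma_j\cup\{a_j\}\big).$$

Each step enters a strictly later component. So $o$ is reached in fewer than $k$ steps, and no $a_{j+1}$ has sort $p$. Let $\lambda$ be the union of $C\cap\Lambda_p$ and all the $\gamma_j$. Then claim 1 holds, and

$$o\in H\big((I\setminus\Lambda_p)\cup\lambda\cup\{a_0\}\big). \tag{2}$$

Suppose that a filter $N$ contains $\lambda$ but not $I\cap\Lambda_p$. Then the last inductive pass tested $J=(I\setminus\Lambda_p)\cup(I\cap N)$, which contains both $\lambda$ and $C$. As $I$ was left unchanged, $o\notin T(J)$. Now $\mathrm{Sat}(J)$ is a model of $T$ containing $C$, so it contains $a_0$. It does not contain $o$. By (2) it is not a model of $H$, and the round would have ended in a refutation. This contradiction proves claim 2. ∎

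For each voting round choose one such pair. Call $p$ the *owner* and $\lambda$ the *label* of the round.

A difficulty remains. The number of possible labels at $p$ depends on the pools above $p$, and those pools also receive votes from rounds that their sorts do not own. The thresholds are chosen to break this circularity. Put

$$\nu=n(kv)^v,\qquad b=m+(\nu+1)^{rk+1}(kv+1)^v .$$

There are at most $\nu$ atoms over any $kv$ terms. There are at most $b$ initial candidates, and each member of a pool contributes at most $b$ more. Working down from the maximal long sorts, define

$$L_p=(\nu+1)\,m\,(kv)^{kv}\Big(1+b+b\sum_{u}P_u\Big)^{k},\qquad P_p=4kL_p,$$

where $u$ ranges over the long sorts strictly above $p$. Finally let

$$R=\max_pP_p,\qquad K_p=\lceil R/P_p\rceil .$$

For fixed $M$ and $v$, all of these numbers are polynomial in $n$ and $m$. If there is no long sort, then by Proposition 5 every round is a refutation, and $R$ may be taken to be 1.

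**Proposition 7 (Convergence).** *PROBE performs fewer than $R$ voting rounds and at most $b(1+\sum_pP_p)$ refutation rounds.*

*Proof.* Suppose that there are $R$ voting rounds, and consider the run up to the last of them. Each sort $u$ receives at most one vote per round, so

$$|\mathcal P_u|\le R/K_u\le P_u .$$

This holds whichever sorts own the rounds. Hence at most $b+b\sum_uP_u$ candidates with heads in $D_p\setminus\{p\}$ ever exist, where the sum is over long sorts strictly above $p$.

By Proposition 6(1), a label at $p$ is determined by a target clause, fewer than $k$ of these candidates, and a substitution for at most $kv$ variables. Up to renaming there are therefore at most $L_p/(\nu+1)$ labels at $p$.

Consider a round with owner $p$ and label $\lambda$, and let $W=I\cap\Lambda_p$. Applying Proposition 6(2) to filters of the first kind shows that $W$ mentions only constants of $\lambda$. There are at most $kv$ of these, so $W$ is stored and receives a vote.

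Let $W'$ be the set from an earlier round with the same owner, whose label $\lambda'$ is a renaming of $\lambda$. The renaming that takes $\lambda'$ to $\lambda$ takes $W'$ to a filter containing $\lambda$. By Proposition 6(2), this filter contains $W$. So $W$ is either a renaming of $W'$ or has fewer atoms.

It follows that each label gives rise to at most $\nu+1$ different sets $W$. Each of them receives at most $K_p$ votes, since no vote is cast for a member of the pool. So the number of rounds owned by $p$ is at most

$$L_pK_p\le 2RL_p/P_p=R/(2k).$$

There are at most $k$ owners, so at most $R/2$ of the $R$ rounds have an owner. This contradicts Proposition 6.

The bounds on the pools therefore hold for the whole run, and at most $b(1+\sum_pP_p)$ candidates ever exist. Each refutation adds to $\mathcal M$ a model that falsifies a clause of $H$, and that clause never returns. ∎

*Proof of Theorem 1.* Part (b) is Proposition 1. For part (a), Proposition 2 removes the latent sorts. Propositions 5 and 7 then show that PROBE halts in polynomial time. It halts only when an equivalence query succeeds, and its hypothesis is always an $M$-theory containing $B$. If no bound $m$ is known, start from $\max(1,|B|)$, and restart with a doubled value whenever an $R$-th voting round occurs. The bounds on the pools, and hence on the time of each attempt, do not depend on the guess being correct. ∎

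The degree of the polynomial grows with $M$. For layered theories it does not.

**Corollary 1 (Layered Theories).** *Let $M$ be a path of $k$ sorts with unbounded edges, the last sort observable and the others assertable. Then propositional $M$-theories are learnable with $O(kmn^2)$ equivalence queries, in time polynomial in $k$, $m$ and $n$.*

*Proof.* No clause with head strictly above $p$ has a body atom in $\Lambda_p$. So a label is determined by a target clause, and the proof of Proposition 7 goes through with $L_p=(n+1)m$ and $K_p=1$. Each voting round adds one set to one pool, and hence at most $n$ candidates. There are at most $n$ initial candidates outside $B$. ∎

## 6 Related Work

Bottom Generalisation [Mug95], Kernel Set Subsumption [RBR03], CF-Induction [Ino04] and connected theories [KBR09] are concerned with which hypotheses can be derived from given examples. They use no queries, and their results are not bounds on the cost of identifying a target. PROBE is related to the first of them in a simple way. When abduction finishes, every atom of $(V\cap D)\setminus I$ is a head atom of the BottomSet of $H$ and $o\leftarrow I$. So a target clause violated by $I$ is derivable by Bottom Generalisation from this weakened seed, even if the original seed needed many clauses.

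Several ingredients come from earlier work on exact learning. Discarding short clauses that fail in known models is Valiant's method for bounded CNF [Val84]. Generalising by intersection with earlier examples is due to Angluin, Frazier and Pitt [AFP92]. Removing constants and matching examples under renamings follows Khardon [Kha99]; see also [AK02]. As there, the cost is exponential in $v$. Those Horn algorithms may query any head. What is added here is the recovery of models from an observable goal alone, the bound on labels in the presence of recursion, and the voting scheme that assigns errors to hidden sorts.

The closest model of hidden structure is that of Angluin, Aspnes, Chen and Wu [AACW09], who learn circuits by fixing internal wires and observing the output. With equivalence queries, they learn circuits of any depth whose gates have constant fan-in or are AND, OR and NOT gates. Their circuits are acyclic and propositional, and every wire can be forced to either value. Here theories may be recursive and first-order, an atom may have an arbitrary monotone DNF definition, and atoms can only be made true. Their use of a context in which one wire determines the output is the precedent for Proposition 6. Connections that bypass intermediate gates also govern the cost of learning large-alphabet circuits [AACR08], which is reminiscent of (O3).

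Horn formulae with existentially quantified variables are known to be cryptographically hard to learn with queries [Dal99]; see [tC26] for a recent account. This corresponds to unrestricted latent predicates, and anticipates (O1). Obstruction (O3) shows that hardness can persist even when every hidden atom can be asserted. Dalmau's dichotomy classifies the relations from which formulae are built, whereas Theorem 1 classifies dependencies between predicates and the learner's access to them.

## 7 Conclusion

This paper has classified mode graphs according to the cost of theory completion by experiment. For function-free, range-restricted definite theories with a bounded number of variables per clause, and with observable predicates only in heads, a fixed graph is learnable in polynomial time if it has none of three obstructions, and is as hard as DNF otherwise. On the tractable side, interleaving abduction, deduction and induction gives a procedure that is both complete and polynomial.

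Two questions are left open. The first concerns observable predicates that also occur in bodies, and in particular long hidden clauses whose recursion passes through such a predicate. A classification of that case would contain both Theorem 1 and the theorem of [AFP92]. The second is the best exponent for a given graph. The thresholds of Section 5.3 were chosen for ease of proof, and an implementation would need much smaller ones.
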